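# Convex Lifts and a Converse of the Mangasarian Sufficiency Theorem for Smooth Infinite-Horizon Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum principle is sufficient for optimality in convex problems. This paper proves a converse. We consider autonomous discounted problems with $C^2$ data, compact convex control and state sets, an invariant state set, and a discount rate above twice the one-sided Lipschitz constant of the dynamics. We first show that if the total cost is a strongly convex function of the control, uniformly in the initial state, then the problem is exactly the projection of a finite-dimensional problem with linear dynamics and a jointly convex integrand. For polynomial data and constraints, this convex lift can be written with linear matrix inequalities. We then treat control-affine systems whose integrand is convex in the control. There, the maximum principle with a bounded current-value costate is sufficient for all initial states and all bounded time-dependent prices of the control if and only if a convex lift exists whenever $\varepsilon|u|^2$, $\varepsilon>0$, is added to the integrand. For the scalar system $\dot x=u-\delta x$, a null Lagrangian can replace the additional states. A polynomial example shows that this fails in the plane.

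**Key Words:** Maximum principle; Infinite horizon; Sufficient conditions; Hidden convexity; Value function; Moment relaxation.

**MSC2020:** 49K15, 49L20, 49N15, 90C22.

## 1 Introduction

The standard way to pass from the maximum principle to optimality is to invoke convexity, as in Mangasarian [14] and Arrow and Kurz [1]. Seierstad and Sydsæter [19] treated the infinite horizon, and Rockafellar [16] built a duality theory on the same hypothesis. Sagara [17] characterized the optimal processes of convex infinite-horizon problems by combining the maximum principle, the adjoint inclusion for the value function and a condition at infinity. Convexity of the data is plainly not necessary for such a characterization, because a change of state variables destroys it. One would like to know whether the maximum principle can be systematically sufficient without any convex problem behind it.

Two bodies of work address nonconvex problems. The first certifies a given process by a verification function. This function is affine in the state in Leitmann and Stalford [13], and quadratic in Zeidan [22] and Sagara [17, Theorem 4.1]. For other criteria, see Belyakov [3], Blot and Hayek [4] and Khlopin [9]. The second makes every problem convex by passing to measures, as in Vinter [20], at the cost of an infinite-dimensional state. Its truncations to finitely many moments converge as the order tends to infinity (Lasserre et al. [12]; Korda, Henrion and Jones [10]). For linear-quadratic problems, the Riccati inequality converts convexity of the total cost into convexity of the integrand (Willems [21]). We know of no counterpart of this last result for nonlinear problems.

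Our aim is to supply one. Sufficiency in a single problem may be an accident, so we require it to persist when the control is given an arbitrary time-dependent price. It is elementary that this amounts to convexity of the total cost as a function of the whole control path. That property is nonlocal in time, and it is compatible with nonlinear dynamics and a nonconvex integrand. The difficulty is to convert it into pointwise convexity of a problem with finitely many states.

All our results assume the smoothness, compactness and discounting conditions of Hypothesis 2.1. We first prove that a strongly convex total cost is the exact marginal of a convex problem whose state has one coordinate for each monomial, up to some finite degree, in the original state (Theorem 3.1). One degree serves all initial states, controls and prices. For polynomial problems, the lift can be taken semidefinite (Theorem 4.1).

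We then deduce the converse of Mangasarian's theorem for control-affine systems with an integrand convex in the control (Theorem 5.1). Adding a null Lagrangian is enough to produce convexity in the scalar linear accumulation model, but not in its planar version (Theorems 5.2 and 5.3).

The model for Theorems 3.1 and 4.1 is the theory of semidefinite representations of convex sets due to Lasserre [11] and Helton and Nie [8]; see also Nie [15]. As in that theory, exactness uses a strictness assumption. The Appendix shows that our lifts need it and that their degree has no bound in terms of the dimension. We do not know whether every merely convex total cost has a finite-dimensional convex representation of some other kind.

## 2 Preliminary

Let $\rho>0$. For measurable functions on $[0,\infty)$, put:

$$(w,w')_\rho=\int_0^\infty e^{-\rho t}\langle w(t),w'(t)\rangle dt,\qquad \|w\|_\rho^2=(w,w)_\rho.$$

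A *control* is a measurable function $u:[0,\infty)\to U$. A *process* consists of a control and the solution of

$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=\xi\in X.$$

Its total cost is:

$$J(\xi,u)=\int_0^\infty e^{-\rho t}L(x(t),u(t))dt.$$

A *price* is a bounded measurable function $b:[0,\infty)\to\mathbb R^m$. We study the family of problems:

$$\min_u\ J(\xi,u)-(b,u)_\rho. \tag{P$_b$}$$

**Hypothesis 2.1.**

(i) $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact convex sets with nonempty interior, and $f$ and $L$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$.

(ii) For every $\xi\in X$ and every control, the solution remains in $X$.

(iii) There is $k<\rho/2$ such that $\langle f_x(x,u)y,y\rangle\le k|y|^2$ for all $(x,u)\in X\times U$ and $y\in\mathbb R^n$.

Condition (iii) is a second-order version of the dominating discount conditions in [2, 6, 17].

For $\alpha\ge0$, we call $J$ *$\alpha$-convex* if $J(\xi,\cdot)-\alpha\|\cdot\|_\rho^2$ is convex on the set of controls for every $\xi\in X$. We call $J$ *strongly convex* if this holds for some $\alpha>0$.

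Fix a reference process $(x_0(\cdot),u_0(\cdot))$, not necessarily optimal, and write:

$$y=x-x_0(t),\qquad w=u-u_0(t),\qquad \zeta=(y,w).$$

Throughout the paper, **constants are independent of the reference process and of time**. The letter $C$ may change its value from line to line.

The difference of two processes satisfies $\frac{d}{dt}\frac12|y|^2\le k|y|^2+C|y||w|$. Gronwall's inequality, Young's convolution inequality and $k<\rho/2$ give:

$$|y(t)|\le e^{kt}|y(0)|+C\int_0^te^{k(t-s)}|w(s)|ds,\qquad \|y\|_\rho\le C(|y(0)|+\|w\|_\rho). \tag{2.1}$$

The same estimates hold for the variational equation:

$$\dot y=A(t)y+B(t)w,\qquad (A(t),B(t))=(f_x,f_u)(x_0(t),u_0(t)). \tag{2.2}$$

Let $H_P(x,u,q)=\langle q,f(x,u)\rangle-L(x,u)$. The current-value adjoint equation

$$\dot q=\rho q-\nabla_xH_P(x_0(t),u_0(t),q) \tag{2.3}$$

has the solution:

$$q(t)=-\int_t^\infty e^{-\rho(s-t)}\Phi(s,t)^*\nabla_xL(x_0(s),u_0(s))ds,$$

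where $\Phi$ is the transition matrix of $A$. Since $|\Phi(s,t)|\le e^{k(s-t)}$ and $k<\rho$, we have $|q|+|\dot q|\le C$. Nonzero solutions of the homogeneous equation grow at least like $e^{(\rho-k)t}$, so $q$ is the only bounded solution. We call it the *costate* of the process. Its boundedness is our transversality condition. When $k\le0$, this is equivalent to the familiar condition $e^{-\rho t}q(t)\to0$.

Put $h_t=-H_P(\cdot,\cdot,q(t))$, and define:

$$b_0(t)=\nabla_uh_t(x_0(t),u_0(t)),$$

$$E_t(x,u)=h_t(x,u)-h_t(x_0(t),u_0(t))-\langle\nabla h_t(x_0(t),u_0(t)),\zeta\rangle,$$

$$Q_t(y,w)=\tfrac12\langle\nabla^2h_t(x_0(t),u_0(t))\zeta,\zeta\rangle.$$

On $X\times U$ we have $|E_t|\le C|\zeta|^2$ and $|\nabla E_t|\le C|\zeta|$. Moreover, $E_t=Q_t+o(|\zeta|^2)$ as $\zeta\to0$, uniformly in $t$ and in the reference process.

For a function $\Psi(t,x)$, set:

$$\mathscr A\Psi=\partial_t\Psi+\langle\nabla_x\Psi,f(x,u)\rangle-\rho\Psi.$$

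By (2.3), for a.e. $t$ and all $(x,u)$:

$$L(x,u)-L(x_0(t),u_0(t))-\langle b_0(t),w\rangle=E_t(x,u)+\mathscr A\langle q(t),x-x_0(t)\rangle. \tag{2.4}$$

**Lemma 2.1.** *Suppose that Hypothesis 2.1 is satisfied.*

(i) *For every process starting at $\xi=x_0(0)$:*

$$J(\xi,u)-J(\xi,u_0)-(b_0,w)_\rho=\int_0^\infty e^{-\rho t}E_t(x(t),u(t))dt, \tag{2.5}$$

*and the right-hand side has absolute value at most $C\|w\|_\rho^2$.*

(ii) *If $J$ is $\alpha$-convex, then (2.5) is at least $\alpha\|w\|_\rho^2$. In that case, every solution of (2.2) with $y(0)=0$ and $\|w\|_\rho<\infty$ satisfies:*

$$\int_0^\infty e^{-\rho t}Q_t(y(t),w(t))dt\ge\alpha\|w\|_\rho^2. \tag{2.6}$$

*Proof.* (i) Multiply (2.4) by $e^{-\rho t}$, integrate and use (2.1).

(ii) By (i), $b_0$ is the gradient of $J(\xi,\cdot)$ at $u_0$. The first assertion is therefore the gradient inequality.

Suppose next that $u_0$ takes values in a compact subset of $\operatorname{int}U$ and that $w$ is bounded. Apply the first assertion to $u_0+sw$, divide by $s^2$ and let $s\to0$. The first estimate in (2.1) provides an integrable majorant, and (2.6) follows.

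For general $u_0$, use $(1-\theta)u_0+\theta\bar u$ with $\bar u\in\operatorname{int}U$, and let $\theta\downarrow0$. The states, costates and solutions of (2.2) converge pointwise, under the same majorant. Finally, both sides of (2.6) are continuous in $w$ for $\|\cdot\|_\rho$, and bounded functions are dense. □

By (i), adding a sufficiently large multiple of $|u|^2$ to $L$ always makes $J$ strongly convex. Strong convexity is thus compatible with every nonlinear system allowed by Hypothesis 2.1.

## 3 Convex Lifts

### 3.1 Exactness at a Finite Order

Let $d\ge1$. Let $Z(x)\in\mathbb R^N$ list the monomials in $x$ of degrees $1,\dots,d$, and put $F(x,u)=DZ(x)f(x,u)$. Define:

$$\tilde L(z,v,u)=\min\Big\{\sum_i\lambda_iL(x_i,u_i)\ \Big|\ \sum_i\lambda_i\big(Z(x_i),F(x_i,u_i),u_i\big)=(z,v,u)\Big\}.$$

The minimum is over finite convex combinations with $(x_i,u_i)\in X\times U$, and it is $+\infty$ if there are none. Because the convex hull of a compact set is compact, $\tilde L$ is convex and lower semicontinuous, and it is bounded on its compact effective domain.

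The *lift of order $d$* is the convex problem of Lagrange with cost:

$$\tilde J(z,u)=\int_0^\infty e^{-\rho t}\tilde L(z(t),\dot z(t),u(t))dt,$$

where $z(\cdot)$ is locally absolutely continuous. Every process satisfies $\tilde J(Z(x(\cdot)),u)\le J(\xi,u)$. The lift is *exact* if:

$$J(\xi,u)=\min\{\tilde J(z,u)\mid z(0)=Z(\xi)\}\quad\text{for every }\xi\in X\text{ and every control }u. \tag{3.1}$$

An exact lift has the same value and the same optimal controls as (P$_b$), for every $\xi$ and $b$.

**Theorem 3.1.** *Suppose that Hypothesis 2.1 is satisfied and that $J$ is strongly convex. Then there exists $d$ with the following properties.*

(i) *The lift of order $d$ is exact.*

(ii) *For every process $(x_0(\cdot),u_0(\cdot))$, with $z_0=Z(x_0)$, there is a bounded Lipschitz function $\tilde q:[0,\infty)\to\mathbb R^N$ such that $DZ(x_0(t))^*\tilde q(t)=q(t)$ and:*

$$(\dot{\tilde q}(t)-\rho\tilde q(t),\ \tilde q(t),\ b_0(t))\in\partial\tilde L(z_0(t),\dot z_0(t),u_0(t))\quad\text{a.e. }t.$$

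Condition (ii) is the Euler–Lagrange inclusion of the convex problem with price $b_0$. Thus the costates, as well as the costs, come from the lift.

The Hamiltonian of the lift is concave in $z$ and its value function is convex. These are the two convexity properties on which [17, Section 5] rests. Denote the value functions for $b=0$ by:

$$V(\xi)=\inf_uJ(\xi,u),\qquad \tilde V(\bar z)=\inf\{\tilde J(z,u)\mid z(0)=\bar z\}.$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, $V=\tilde V\circ Z$. Every minimizing process for* (P$_0$) *satisfies:*

$$-\tilde q(t)\in\partial\tilde V(Z(x_0(t)))\quad\text{for every }t\ge0.$$

### 3.2 Auxiliary Result

The main work is to construct, for every process, a polynomial verification function that is exact along it. The degree must not depend on the process.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, there exist $d\ge1$ and $c,r_0,C>0$ as follows. For every reference process there is a function $\Psi(t,x)$, polynomial in $x$ of degree at most $d$, whose coefficients are bounded by $C$ and Lipschitz of rank $C$ in $t$, such that:*

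(i) *$\Psi(t,x_0(t))=0$ and $\nabla_x\Psi(t,x_0(t))=0$ for every $t$;*

(ii) *for a.e. $t$, the inequality $E_t+\mathscr A\Psi\ge c|\zeta|^2$ holds whenever $(x,u)\in X\times U$ or $|\zeta|\le r_0$.*

*Proof.* Let $J$ be $\alpha$-convex with $\alpha>0$. By (2.1), choose $\kappa>0$ such that:

$$2\kappa(\|y\|_\rho^2+\|w\|_\rho^2)\le\tfrac\alpha2\|w\|_\rho^2\quad\text{whenever }y(0)=0, \tag{3.2}$$

both for differences of processes and for solutions of (2.2).

The problem is autonomous, and the costate of a tail of a process is the tail of its costate. Hence (2.1), (3.2) and Lemma 2.1 apply on every interval $[t,\infty)$, with the norm $\|\cdot\|_{\rho,t}$ defined by the weight $e^{-\rho(s-t)}$.

**[Step 1]: A global Lipschitz function.** Put $e_t=E_t-2\kappa|\zeta|^2$. For $\xi\in X$, define:

$$I_t(\xi,u)=\int_t^\infty e^{-\rho(s-t)}e_s(x(s),u(s))ds,\qquad \Psi_1(t,\xi)=\inf_uI_t(\xi,u),$$

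where $x(t)=\xi$. By Lemma 2.1 and (3.2):

$$I_t(x_0(t),u)\ge\tfrac\alpha2\|w\|_{\rho,t}^2,\qquad I_t(x_0(t),u_0)=0.$$

From $|\nabla e_s|\le C|\zeta|$, (2.1) and the Cauchy–Schwarz inequality, we obtain:

$$|I_t(\xi,u)-I_t(\xi',u)|\le C|\xi-\xi'|\big(|\xi-x_0(t)|+|\xi'-x_0(t)|+\|w\|_{\rho,t}\big).$$

The last factor is bounded, so $\Psi_1(t,\cdot)$ is Lipschitz of rank $C$. Taking $\xi'=x_0(t)$ and combining the last two displays gives:

$$|\Psi_1(t,x)|\le C|y|^2. \tag{3.3}$$

The Bellman principle reads:

$$\Psi_1(t,\xi)=\inf_u\Big\{\int_t^{t+\tau}e^{-\rho(s-t)}e_s(x(s),u(s))ds+e^{-\rho\tau}\Psi_1(t+\tau,x(t+\tau))\Big\}.$$

Since $e_s$, $f$ and $\Psi_1$ are bounded, $\Psi_1$ is also Lipschitz of rank $C$ in $t$.

Let $t$ be a Lebesgue point of $u_0$, insert a constant control $u\in U$, and let $\tau\downarrow0$. At every point $(t,x)$ with $x\in\operatorname{int}X$ where $\Psi_1$ is differentiable, we obtain:

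$$E_t+\mathscr A\Psi_1\ge2\kappa|\zeta|^2\quad\text{for all }u\in U. \tag{3.4}$$

If instead $\xi=x_0(t)$, then (3.3) shows that the left-hand side of the Bellman principle is zero and its last term is $O(\tau^2)$. Hence:

$$E_t(x_0(t),u)\ge2\kappa|w|^2\quad\text{for all }u\in U. \tag{3.5}$$

**[Step 2]: A local quadratic function.** Put $R_t=Q_t-2\kappa(|y|^2+|w|^2)$. Consider the functional:

$$\int_t^\infty e^{-\rho(s-t)}R_s(y(s),w(s))ds,$$

where $y$ solves (2.2), $y(t)=\eta$, and $w$ is unconstrained. It is a quadratic form in $(\eta,w)$ of norm at most $C$. For $\eta=0$ it is at least $\frac\alpha2\|w\|_{\rho,t}^2$, by (2.6) and (3.2). Its minimum over $w$ is therefore a quadratic form $\langle P(t)\eta,\eta\rangle$, with $P(t)$ symmetric and $|P(t)|\le C$.

We show that $P$ is Lipschitz. Test the coercivity with a function $w$ that is constant on $[t,t+\tau]$ and zero afterwards. Letting $\tau\downarrow0$ gives $R_t(0,w)\ge\frac\alpha2|w|^2$ at Lebesgue points of $u_0$. Thus:

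$$R_t(y,w)\ge\tfrac\alpha4|w|^2-C|y|^2\quad\text{a.e. }t.$$

The Bellman principle is now:

$$\langle P(t)\eta,\eta\rangle=\min_w\Big\{\int_t^{t+\tau}e^{-\rho(s-t)}R_s\,ds+e^{-\rho\tau}\langle P(t+\tau)y(t+\tau),y(t+\tau)\rangle\Big\}.$$

Let $|\eta|=1$, $\tau\le1$ and $a=(\int_t^{t+\tau}|w|^2ds)^{1/2}$. Then $|y-\eta|\le C(\tau+\sqrt\tau a)$ on $[t,t+\tau]$. The expression in braces, minus $\langle P(t+\tau)\eta,\eta\rangle$, is consequently at least:

$$\tfrac\alpha4e^{-\rho}a^2-C(\tau+\sqrt\tau a+\tau a^2).$$

This is at least $-C\tau$ for $\tau$ below a fixed constant. For $w=0$, the same difference is at most $C\tau$. Hence $P$ is Lipschitz of rank $C$.

Using constant $w$ in the Bellman principle, we get, for a.e. $t$ and all $(y,w)$:

$$R_t(y,w)+\langle\dot Py,y\rangle+2\langle Py,Ay+Bw\rangle-\rho\langle Py,y\rangle\ge0.$$

Set $\Psi_0(t,x)=\langle P(t)y,y\rangle$. Taylor's formula gives $r_1\in(0,1]$ such that:

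$$E_t+\mathscr A\Psi_0\ge\tfrac32\kappa|\zeta|^2 \tag{3.6}$$

whenever $|\zeta|\le r_1$. On $X\times U$, (3.5) also gives $E_t+\mathscr A\Psi_0\ge2\kappa|\zeta|^2-C|y|$. Choose $r\in(0,r_1]$ with $Cr\le\kappa r_1^2/2$. Then (3.6) holds in addition for all $(x,u)\in X\times U$ with $|y|\le r$.

**[Step 3]: Smoothing.** Let $\phi$ be a smooth probability density with compact support in $\operatorname{int}X$. Extend $\Psi_1(t,\cdot)$ by zero outside $X$, and put, for $0<\varepsilon<1$:

$$\Psi_2(t,x)=\int\Psi_1(t,(1-\varepsilon)x+\varepsilon\eta)\phi(\eta)d\eta.$$

For $x\in X$, the argument of $\Psi_1$ lies in $\operatorname{int}X$, within $C\varepsilon$ of $x$. By the theorems of Rademacher and Fubini, for a.e. $t$ the inequality (3.4) holds for a.e. $x$ and all $u$. Averaging it, and using the Lipschitz bounds, yields:

$$E_t+\mathscr A\Psi_2\ge2\kappa|\zeta|^2-C\varepsilon,\qquad |\Psi_2-\Psi_1|\le C\varepsilon \tag{3.7}$$

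on all of $X\times U$, for a.e. $t$. Here $C$ is independent of $\varepsilon$.

The substitution $\xi=(1-\varepsilon)x+\varepsilon\eta$ puts all $x$-derivatives on $\phi$. Therefore $\Psi_2(t,\cdot)$ and, for a.e. $t$, $\partial_t\Psi_2(t,\cdot)$ are smooth on $\mathbb R^n$. Their derivatives of each order are bounded by constants, which now depend on $\varepsilon$.

**[Step 4]: Gluing.** Given $\gamma>0$, there exist $r_0\in(0,r)$ and a smooth function $\chi:\mathbb R^n\to[0,1]$ such that:

$$\chi=1\ \text{ for }|y|\le r_0,\qquad \chi=0\ \text{ for }|y|\ge r,\qquad |y||\nabla\chi(y)|\le\gamma.$$

Indeed, it suffices to take a slowly varying function of $\log|y|$. Define $\Psi_3=\chi(y)\Psi_0+(1-\chi(y))\Psi_2$. Then:

$$\mathscr A\Psi_3=\chi\mathscr A\Psi_0+(1-\chi)\mathscr A\Psi_2+(\Psi_0-\Psi_2)\langle\nabla\chi,f(x,u)-f(x_0(t),u_0(t))\rangle.$$

If $\varepsilon\le r_0^2$, then (3.3) and (3.7) give $|\Psi_0-\Psi_2|\le C|y|^2$ for $x\in X$ with $|y|\ge r_0$. The last term is then at most $C\gamma|\zeta|^2$ in absolute value, with $C$ independent of $\gamma$ and $\varepsilon$.

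First fix $\gamma$ with $C\gamma\le\kappa/2$; this fixes $r_0$. Then fix $\varepsilon\le r_0^2$ so that the error $C\varepsilon$ in (3.7) is at most $\kappa r_0^2/2$. By (3.6) and (3.7):

$$E_t+\mathscr A\Psi_3\ge\kappa|\zeta|^2 \tag{3.8}$$

for a.e. $t$, whenever $(x,u)\in X\times U$ or $|\zeta|\le r_0$.

**[Step 5]: Polynomial approximation.** Let $\Gamma$ be a closed cube containing $X-X$ and the unit ball. Put $\psi(t,y)=\Psi_3(t,x_0(t)+y)$. The functions $\psi(t,\cdot)$ and $\partial_t\psi(t,\cdot)$ lie in a fixed bounded subset of $C^3(\Gamma)$. They are quadratic forms near $y=0$.

The tensor-product Bernstein operators $B_j$ on $\Gamma$ are linear, and $B_j\varphi\to\varphi$ in $C^2(\Gamma)$ for every $\varphi\in C^2(\Gamma)$. By the Banach–Steinhaus theorem, the convergence is uniform on relatively compact sets, in particular on bounded subsets of $C^3(\Gamma)$.

Let $\Pi_j\varphi$ be $B_j\varphi$ minus its first-order Taylor polynomial at $0$. The operator $\Pi_j$ uses finitely many values of $\varphi$, so it commutes with $\partial_t$. The error $\Delta=\Pi_j\psi-\psi$ and its time derivative vanish to first order at $y=0$, and their Hessians tend to zero uniformly. Hence:

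$$|\Delta|+|\partial_t\Delta|+|y||\nabla_y\Delta|\le\gamma_j|y|^2\quad\text{on }\Gamma,$$

where $\gamma_j\to0$ independently of the reference process.

Put $\Psi(t,x)=(\Pi_j\psi)(t,x-x_0(t))$. On the set where (3.8) holds:

$$|\mathscr A\Psi-\mathscr A\Psi_3|=|\partial_t\Delta+\langle\nabla_y\Delta,f(x,u)-f(x_0(t),u_0(t))\rangle-\rho\Delta|\le C\gamma_j|\zeta|^2.$$

Fix $j$ with $C\gamma_j\le\kappa/2$. Then (i) and (ii) hold with $d=nj$ and $c=\kappa/2$. The bounds on the coefficients follow from those on $\psi$, $\partial_t\psi$, $x_0$ and $\dot x_0$. □

### 3.3 Proof of Theorem 3.1

Take $d$ and $\Psi$ from Theorem 3.2. The polynomial $\langle q(t),x-x_0(t)\rangle-\Psi(t,x)$ vanishes at $x_0(t)$. If $\tilde q(t)$ is the vector of its nonconstant coefficients, then:

$$\langle\tilde q(t),Z(x)-z_0(t)\rangle=\langle q(t),x-x_0(t)\rangle-\Psi(t,x).$$

Thus $|\tilde q|+|\dot{\tilde q}|\le C$. Differentiation in $x$ at $x_0(t)$ gives $DZ(x_0(t))^*\tilde q(t)=q(t)$.

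Suppressing $t$ on the right, define the affine function:

$$\ell_t(z,v,u)=L(x_0,u_0)+\langle\dot{\tilde q}-\rho\tilde q,z-z_0\rangle+\langle\tilde q,v-\dot z_0\rangle+\langle b_0,u-u_0\rangle.$$

By (2.4) and Theorem 3.2, for a.e. $t$:

$$G_t(x,u):=L(x,u)-\ell_t(Z(x),F(x,u),u)=E_t+\mathscr A\Psi\ge c|\zeta|^2 \tag{3.9}$$

on $X\times U$. Taking convex combinations gives $\tilde L\ge\ell_t$. Equality holds at $(z_0,\dot z_0,u_0)$, because $\tilde L\le L(x_0,u_0)$ there. This proves (ii).

If $\tilde J(z,u)<\infty$, then $z$ is bounded. Multiplying $\tilde L\ge\ell_t$ by $e^{-\rho t}$ and integrating gives:

$$\tilde J(z,u)\ge J(\xi,u_0)+(b_0,u-u_0)_\rho-\langle\tilde q(0),z(0)-Z(\xi)\rangle, \tag{3.10}$$

where $\xi=x_0(0)$. For $u=u_0$ and $z(0)=Z(\xi)$, this is $\tilde J(z,u_0)\ge J(\xi,u_0)$, with equality at $z=z_0$. The reference process was arbitrary, so (i) follows. □

*Proof of Corollary 3.1.* The equality $V=\tilde V\circ Z$ follows from (3.1). If $u_0$ is minimizing, Lemma 2.1(i) gives $(b_0,u-u_0)_\rho\ge0$ for every control $u$. Then (3.10) is the asserted subgradient inequality at $t=0$. Every tail of the process is minimizing, so integration over $[t,\infty)$ gives the assertion at time $t$. □

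When $b_0=0$, the inequality $G_t\ge0$ is the Leitmann–Stalford condition if $d=1$. If $d=2$, it is the current-value form of the condition (i) of [17, Theorem 4.1]. Theorem 3.2 shows that, for a strongly convex problem, this sequence of sufficient conditions becomes exact at a finite degree.

## 4 Semidefinite Lifts

For polynomial problems, the convex hull in the definition of $\tilde L$ can be replaced by explicit linear matrix inequalities.

**Hypothesis 4.1.** The functions $f$ and $L$ are polynomials, and $X\times U=\{g_1\ge0,\dots,g_l\ge0\}$ for polynomials $g_i$, where $g_1=R^2-|x|^2-|u|^2$ for some $R>0$.

The constraint $g_1\ge0$ can always be added to a given description. Put $g_0=1$.

Let $\mathscr M_s$ be the set of linear functionals $\Lambda$ on the polynomials in $(x,u)$ of degree at most $2s$ such that:

$$\Lambda(1)=1,\qquad \Lambda(g_i\sigma^2)\ge0\quad\text{whenever }0\le i\le l\text{ and }\deg(g_i\sigma^2)\le2s.$$

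These are finitely many linear matrix inequalities. The set $\mathscr M_s$ is compact: the conditions for $g_1$ bound inductively the diagonal of the positive semidefinite moment matrix.

For $s$ large enough that the terms are defined, set:

$$\tilde L_s(z,v,\bar u)=\min\{\Lambda(L)\mid\Lambda\in\mathscr M_s,\ \Lambda(Z)=z,\ \Lambda(F)=v,\ \Lambda(u)=\bar u\}.$$

**Theorem 4.1.** *Suppose that Hypotheses 2.1 and 4.1 are satisfied and that $J$ is strongly convex. Then there exist $d$ and $s$ such that (3.1) holds with $\tilde L_s$ in place of $\tilde L$.*

We use the following theorem of Scherer and Hol [18]. Under Hypothesis 4.1, every symmetric polynomial matrix that is positive definite on $X\times U$ has a representation:

$$\sum_{i=0}^lg_i\Sigma_i, \tag{4.1}$$

where each $\Sigma_i$ is a finite sum of matrices $T^*T$ with $T$ polynomial. The idea of applying it to a Taylor remainder is due to Helton and Nie [8].

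*Proof.* Take $d$ from Theorem 3.2. The polynomials $G_t$ in (3.9) have uniformly bounded degrees and coefficients. They vanish at $\zeta=0$, and $G_t\ge c|\zeta|^2$ both on $X\times U$ and for $|\zeta|\le r_0$. Therefore $G_t=\langle M_0\zeta,\zeta\rangle$, where:

$$M_0=\int_0^1(1-\theta)\nabla^2G_t\big((x_0(t),u_0(t))+\theta\zeta\big)d\theta.$$

There is a constant $r_2>0$ such that $M_0\succeq\frac c2I$ for $|\zeta|\le r_2$. Put:

$$M=M_0+K(|\zeta|^2I-\zeta\zeta^*),\qquad K>0.$$

We still have $G_t=\langle M\zeta,\zeta\rangle$, and $M\succeq M_0$.

Let $(x,u)\in X\times U$ with $|\zeta|\ge r_2$. Decompose a vector as $e=e'+e''$, with $e'$ parallel and $e''$ orthogonal to $\zeta$. Then:

$$\langle Me,e\rangle\ge c|e'|^2-2C|e'||e''|+(Kr_2^2-C)|e''|^2.$$

A sufficiently large constant $K$ thus gives $M\succeq\frac c2I$ throughout $X\times U$.

All these matrices $M$, for all processes and a.e. $t$, lie in one compact subset of a finite-dimensional space of polynomial matrices. This compact set can be chosen inside the open set of matrices positive definite on $X\times U$. Cover it by finitely many simplices with vertices in that open set. Each vertex has a representation (4.1). By taking convex combinations, every $M$ has one with degrees bounded by a common constant.

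Hence there is $s$, independent of the process and of $t$, such that $\Lambda(G_t)\ge0$ for all $\Lambda\in\mathscr M_s$. This says that $\tilde L_s\ge\ell_t$. Also $\tilde L_s\le\tilde L$, since evaluations at points of $X\times U$ belong to $\mathscr M_s$. The integration in Section 3.3 now applies without change. □

## 5 Necessary and Sufficient Conditions for Sufficiency

### 5.1 Converse of the Mangasarian Theorem

A process is an *extremal* for (P$_b$) if its costate satisfies the maximum condition:

$$u_0(t)\in\operatorname*{arg\,max}_{u\in U}\{H_P(x_0(t),u,q(t))+\langle b(t),u\rangle\}\quad\text{a.e. }t.$$

The adjoint equation and the transversality condition are part of the definition of the costate.

**Hypothesis 5.1.** For every $x\in X$, $f(x,\cdot)$ is affine and $L(x,\cdot)$ is convex on $U$.

No convexity in the state is assumed.

**Theorem 5.1.** *Suppose that Hypotheses 2.1 and 5.1 are satisfied. The following conditions are equivalent.*

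(i) *For every initial state and every price $b$, every extremal for* (P$_b$) *is minimizing.*

(ii) *$J(\xi,\cdot)$ is convex for every $\xi\in X$.*

(iii) *For every $\varepsilon>0$, the problem with integrand $L+\varepsilon|u|^2$ has an exact lift of finite order.*

*If, for some $\alpha>0$, Hypothesis 5.1 and condition* (i) *hold for $L-\alpha|u|^2$, then the problem with integrand $L$ itself has an exact lift of finite order.*

*Proof.* Under Hypothesis 5.1, the maximum condition is equivalent to:

$$\langle b_0(t)-b(t),u-u_0(t)\rangle\ge0\quad\text{for all }u\in U,\ \text{a.e. }t. \tag{5.1}$$

[(i) ⇒ (ii)]: Every process is an extremal for its own price $b=b_0$. Hence $J(\xi,u)\ge J(\xi,u_0)+(b_0,u-u_0)_\rho$ for all controls $u$ and $u_0$. A function with a supporting affine minorant at every point is convex.

[(ii) ⇒ (i)]: Combine Lemma 2.1(ii), for $\alpha=0$, with (5.1).

[(ii) ⇒ (iii)]: The perturbed total cost is $\varepsilon$-convex, so Theorem 3.1 applies.

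[(iii) ⇒ (ii)]: By (3.1), $J(\xi,\cdot)+\varepsilon\|\cdot\|_\rho^2$ is the marginal of a jointly convex functional and is therefore convex. Let $\varepsilon\downarrow0$.

For the last assertion, the implication (i) ⇒ (ii) shows that $J$ is $\alpha$-convex. Apply Theorem 3.1. □

Without Hypothesis 5.1, the same proof applies if extremals are defined by the first-order condition (5.1).

### 5.2 Null Lagrangians and the Dimension of the State

For $S\in C^1(X)$, put:

$$L_S=L+\langle\nabla S,f\rangle-\rho S.$$

The added term is a null Lagrangian: it changes the total cost only by $-S(\xi)$. For linear dynamics, one may ask whether such a term can replace the additional states, as it does in linear-quadratic problems. An analogous question for sums of functions of finitely many variables was studied by Griewank and Toint [7].

For one state variable the answer is affirmative, even without strong convexity. The proof applies the storage-function construction of Willems [21] to the variational equation, in the spirit of Forni and Sepulchre [5].

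**Theorem 5.2.** *Let $n=m=1$, $f=u-\delta x$ with $\delta>0$, $U=[u_-,u_+]$ with $u_-<u_+$, $X=\delta^{-1}U$, and $L\in C^2$. Then $J(\xi,\cdot)$ is convex for every $\xi\in X$ if and only if $L_S$ is convex on $X\times U$ for some $S\in C^1(X)$.*

*Proof.* [Sufficiency]: The state is an affine function of the control, and $J=S(\xi)+\int_0^\infty e^{-\rho t}L_S\,dt$.

[Necessity]: Hypothesis 2.1 holds with $k=-\delta$. Write $D^2L[y,w]$ for the Hessian quadratic form of $L$, and define:

$$P(\xi)=\inf\int_0^\infty e^{-\rho t}D^2L(x(t),u(t))[y(t),w(t)]dt.$$

The infimum is over all processes from $\xi$ and all solutions of $\dot y=w-\delta y$ with $y(0)=1$ and $\|w\|_\rho<\infty$.

Taking $w=0$ bounds $P$ above. For a lower bound, precede any competitor by a unit interval on which $x=\xi$, $u=\delta\xi$ and $y(t)=t$. By (2.6) with $\alpha=0$, the total integral is nonnegative. Thus $|P|\le C$.

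For $y(0)=\eta$, the infimum equals $P(\xi)\eta^2$. This follows from homogeneity if $\eta\ne0$, and from (2.6) if $\eta=0$. Concatenation therefore gives:

$$P(\xi)\eta^2\le\int_0^\tau e^{-\rho t}D^2L[y,w]dt+e^{-\rho\tau}P(x(\tau))y(\tau)^2. \tag{5.2}$$

Take $y\equiv1$ and $u=u_\pm$. Then $P(\xi)-P(x(\tau))\le C\tau$. On compact subintervals of $\operatorname{int}X$, these two controls move the state in opposite directions at speeds bounded away from zero. Hence $P$ is locally Lipschitz in $\operatorname{int}X$.

At a differentiability point of $P$, use constant $u$ and $w$ in (5.2). This yields:

$$D^2L[\eta,w]+(P'f-2\delta P-\rho P)\eta^2+2P\eta w\ge0.$$

Choose $S$ with $S''=P$. The left-hand side is then $D^2L_S[\eta,w]$. In the interior of $X\times U$, the function $L_S$ has a locally Lipschitz gradient and an a.e. positive semidefinite Hessian, so it is convex. Since $P$ is bounded, $S\in C^1(X)$, and convexity extends to the boundary. □

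**Theorem 5.3.** *Let $n=m=2$, $\rho=1$ and $f=u-x$. Let $X=U$ be the closed disk of radius $50$ about the origin, and let:*

$$L(x,u)=\tfrac12|u|^2+x_1^2(u_2-x_2)+W(x),\qquad W(x)=3|x|^4+2|x|^2.$$

*Then $J$ is strongly convex, so the problem has an exact semidefinite lift. However, there is no $S\in C^1(X)$ for which $L_S$ is convex on $X\times U$.*

*Proof.* Hypotheses 2.1 and 4.1 hold. Along a segment of controls, the second derivative of $J$ is:

$$\int_0^\infty e^{-t}\big(|w|^2+2y_1^2\dot x_2+4x_1y_1\dot y_2+\langle\nabla^2W\,y,y\rangle\big)dt,$$

where $\dot y=w-y$ and $y(0)=0$. Integration by parts replaces $2y_1^2\dot x_2$ with $2x_2y_1^2-4x_2y_1\dot y_1$. The resulting expression in parentheses is at least:

$$|w|^2-4|x||y|(|w|+|y|)-2|x||y|^2+(12|x|^2+4)|y|^2\ \ge\ \tfrac12|w|^2+(4|x|^2-6|x|+4)|y|^2.$$

The last coefficient is positive, so $J$ is $\frac14$-convex.

Suppose that $L_S$ is convex. In the variables $x$ and $v=u-x$:

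$$L_S=\tfrac12|v+x|^2+\langle a(x),v\rangle+W(x)-S(x),\qquad a=\nabla S+(0,x_1^2).$$

Work on the set $|x|<1$, $|v|<49$, and let $e$ be a unit vector. The second distributional derivative of $L_S$ in the direction $(e,e/2)$ is nonnegative. Its two terms in $\partial_e^2S$ cancel, leaving:

$$0\le\tfrac94+2x_1e_1e_2+\partial_e^2W+\langle\partial_e^2a,v\rangle\le44+\langle\partial_e^2a,v\rangle.$$

Fix a smooth probability density $\phi$ supported in the open unit disk. Testing the inequality with $\phi$ and varying $v$ gives $|(\partial_e^2a)(\phi)|\le44/49$ for every unit vector $e$.

With $e_\pm=(1,\pm1)/\sqrt2$, we have $\partial_1\partial_2=\frac12(\partial_{e_+}^2-\partial_{e_-}^2)$. The mixed derivative thus obeys the same bound. On the other hand, $\partial_1^2a_2-\partial_1\partial_2a_1=2$. Hence $2\le88/49$, a contradiction. □

## A The Order of the Lift

The next result shows that $\varepsilon$ cannot be set to zero in Theorem 5.1(iii), and that no order suffices for all strongly convex problems of a given dimension.

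**Theorem A.1.** *Let $X=U=[-1,1]$, $f=u-x$ and $L_\varepsilon=e^x(\rho+x-u)+\varepsilon u^2$ with $\varepsilon\ge0$. The total cost is $\varepsilon$-convex. For every $d$, there is $\varepsilon_d>0$ such that the lift of order $d$ is not exact when $0\le\varepsilon<\varepsilon_d$.*

*Proof.* Along every process, $e^{-\rho t}L_0=-\frac d{dt}(e^{-\rho t}e^{x(t)})$. Hence $J(\xi,u)=e^\xi+\varepsilon\|u\|_\rho^2$.

Choose distinct points $a_1,\dots,a_{d+2}$ in $(-1,1)$, and let $\sigma_i$ be the coefficients of the divided difference at these points. Then:

$$\sum_i\sigma_ia_i^j=0\quad(0\le j\le d),\qquad \sum_i\sigma_ie^{a_i}>0.$$

Choose processes $(x_i,u_i)$ from $0$ such that $x_i(t)=u_i(t)=a_i$ for all $t$ beyond a common time $T$. Let $z$ and $u$ be the averages of the $Z(x_i)$ and of the $u_i$.

First let $\varepsilon=0$. At a.e. time, $\tilde L(z,\dot z,u)$ is at most the average of the $L_0(x_i,u_i)$. For $t>T$ and small $\theta>0$, the weights $\frac1{d+2}-\theta\sigma_i$ represent the same point $(z,0,u)$. They lower the integrand by $\theta\rho\sum_i\sigma_ie^{a_i}$. Therefore $\tilde J(z,u)<1=J(0,u)$.

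Adding $\varepsilon u^2$ raises $\tilde J$ by at most $\varepsilon/\rho$ and does not lower $J$. The strict inequality thus persists for small $\varepsilon$. □
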